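# The K-armed dueling bandits problem when users disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dueling bandits in which the comparisons come from $n$ users, each with her own preferences and each willing to answer at most $m$ duels. The goal is to select the arm with the least average regret, where a user's regret is measured against her own favorite arm. We show that for $K\ge4$ arms and $n\ge\max\{3,m^3\}$ users, the minimax excess regret is
$$\Theta\left(\min\left\{1,\ \sqrt{\frac{K}{m\cdot\min\{m,\log n\}}}\right\}\right).$$
Thus a population that disagrees is worth a single user who answers $m\cdot\min\{m,\log n\}$ duels. We also show that under the standard transitivity assumptions, one duel per user suffices to come within a factor of two of the best arm, and that no fixed number of duels per user gives a better constant.

*Keywords:* Online learning, dueling bandits, heterogeneous preferences, polynomial approximation

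## 1. Introduction

In a dueling bandits problem, an algorithm repeatedly selects two of $K$ arms and observes the winner of a noisy comparison. Yue, Broder, Kleinberg and Joachims [28] proposed charging each arm the margin by which the best arm would beat it. They showed that under two consistency conditions this regret can be kept as small as in a bandit problem with numerical rewards. In that sense, relative feedback is as good as absolute feedback.

Their model has one preference matrix. In the applications that motivate it, such as choosing a retrieval function from clicks, the comparisons come from many people who disagree and who each stay only briefly. With absolute rewards this causes no difficulty, since a random user's reward is an unbiased estimate of the average reward. With duels it does. A user's regret is the margin by which *her* favorite beats the deployed arm, and she may leave long before we learn what her favorite is. Pooling the data does not solve the problem: every duel can be a fair coin on average even though one arm is the favorite of half the users.

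We determine how much is lost. Suppose that an algorithm may ask each of $n$ random users for at most $m$ duels and must then deploy one arm. Our main theorem gives the minimax excess regret of that arm up to a constant factor. Equivalently, for small $\eta$ and $n$ at least a suitable polynomial in $K/\eta$, the number of duels per user that is necessary and sufficient for excess regret $\eta$ is
$$m=\Theta\left(\frac{\sqrt K}{\eta}+\frac{K}{\eta^2\log n}\right). \tag{1}$$

Finding an $\eta$-good arm for one user takes $\Theta(K/\eta^2)$ duels [12]. So polynomially many users save only a logarithmic factor over solving each user's problem separately, even if every user follows the Bradley–Terry model exactly. An unlimited number of users gives a quadratic saving, and no more.

Approximate optimality is much cheaper. If each user satisfies the two conditions of [28], then one duel per user yields at most twice the regret of the best arm, up to a vanishing term. This holds even for an adversarial sequence of users, and the constant two is optimal.

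An unusual feature of our main algorithm, Signed Filter, is that it can operate with too few duels to find any user's favorite. Its estimate of an individual's regret may be huge or negative, and only the average over users is meaningful. The algorithm is presented in Section 4 and analyzed in Sections 5–7. Section 8 treats the factor of two, and Section 9 proves the main lower bound.

## 2. Related work

For a single preference matrix, maximum selection from noisy comparisons [13,12] and regret minimization [28,21] are well understood. When the matrix varies, one approach changes the benchmark to a von Neumann or Borda winner [10,22], both of which depend only on the average matrix. Another retains the regret of [28] and tracks the current best arm [23], which requires that changes be infrequent. We retain that regret, allow every user to be different, and compete with the best fixed arm. Ahmed and Ghasemi [1] study a fixed group of users who remain long enough for each one's winner to be identified.

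The closest work on the cost of disagreement concerns average *utility* for Bradley–Terry users with bounded utilities. Gölz, Haghtalab and Yang [15] determine the optimal distortion with one comparison per user. It grows linearly with the range of the utilities and is attained by maximal lotteries. Aiyer and Shao [3] show that, with a known link, $\Theta(\log(1/\eta))$ repeated comparisons per user are necessary and sufficient to resolve utility gaps of size $\eta$. Ge et al. [14] study few-query elicitation for linear utilities. Our upper bounds assume no utilities or link function.

For noiseless users our objective is the plurality score. Halpern, Hossain and Tucker-Foltz [16] prove that an exact plurality winner cannot be determined from rankings of proper subsets of the candidates. The score gap in their construction is exponentially small. We determine how many comparisons per voter are needed for constant additive accuracy.

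Statistically, our problem is related to learning a population of coins [24,25]. With one coin per individual and $m$ flips, the rates $1/m$ and $1/\sqrt{m\log n}$ arise there. The passage between polynomial approximation and indistinguishable mixtures is standard in statistics [27] and complexity theory [6,18]. The threshold $\sqrt K$ is that of approximate inclusion–exclusion and of the approximate degree of OR [19,20]. Section 10 describes what we take from this literature.

## 3. The dueling bandits problem for a population

A **user** $u$ is an antisymmetric $K\times K$ matrix $\epsilon_u$ with entries in $[-1/2,1/2]$. In a duel shown to $u$, arm $a$ beats arm $b$ with probability $1/2+\epsilon_u(a,b)$. Outcomes are independent given the users. The regret of arm $a$ for this user is
$$\Delta_u(a)=\max_b\epsilon_u(b,a)\in[0,1/2].$$
A **population** $P$ is a distribution over users. We write
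$$\Delta_P(a)=\mathbf E_{u\sim P}\Delta_u(a),\qquad \mathrm{OPT}=\min_a\Delta_P(a).$$

An algorithm is given $n$ independent users from $P$ and may show each of them at most $m$ duels. It may be randomized and fully adaptive, and it may return to earlier users. It then outputs an arm $\hat a$. Its **excess regret** is $\mathbf E\Delta_P(\hat a)-\mathrm{OPT}$. This is the avoidable regret per round in the exploit phase of an explore-then-exploit strategy.

We also consider an online version, in which a duel $(a_t,b_t)$ is shown to user $u_t$ for $t=1,\dots,T$. Following [28], the strong regret is $R_T=\sum_t\max\{\Delta_{u_t}(a_t),\Delta_{u_t}(b_t)\}$, and the weak regret $\tilde R_T$ uses the minimum instead. The benchmark is $\mathrm{OPT}_T=\min_a\sum_t\Delta_{u_t}(a)$.

### 3.1. Modeling assumptions

A user is **regular** if she has an ordering $\succ$ of the arms such that $\epsilon_u(a,b)\ge0$ for $a\succ b$, and
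$$\max\{\epsilon_u(a,b),\epsilon_u(b,c)\}\le\epsilon_u(a,c)\le\epsilon_u(a,b)+\epsilon_u(b,c)\qquad\text{for }a\succ b\succ c. \tag{2}$$
These are the strong stochastic transitivity and the stochastic triangle inequality of [28]. For a regular user, $\Delta_u(a)$ is the margin by which her top arm beats $a$. A population is regular if its users are. Nothing is assumed about how different users are related.

Bradley–Terry users, for whom $a$ beats $b$ with probability $\mu_a/(\mu_a+\mu_b)$, are regular. So are **deterministic** users, who answer according to a fixed ranking.

We allow ties and certain outcomes only for convenience. Perturbing all entries by at most $\delta$ changes regrets by at most $\delta$, and changes the law of the observations by at most $nm\delta$ in total variation. A lower bound for uniform limits of a class of users therefore holds for the class itself.

## 4. Algorithm and main results

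Throughout, $\log$ is the natural logarithm and the constants in asymptotic notation are universal.

**Theorem 1.** *Let $K\ge4$, $m\ge1$ and $n\ge\max\{3,m^3\}$. The minimax excess regret over regular populations is*
$$\Theta\left(\min\left\{1,\ \sqrt{\frac{K}{m\cdot\min\{m,\log n\}}}\right\}\right).$$
*The upper bound holds for all populations, regular or not. The lower bound holds for every $n\ge3$. When $\log n\le m$, it holds even for populations of Bradley–Terry users.*

**Theorem 2.** *(a) For every $\gamma\in(0,1]$ there is an online algorithm such that, for every fixed sequence of regular users,*
$$\mathbf E\tilde R_T\le2\,\mathrm{OPT}_T+O(\sqrt{KT/\gamma}),\qquad \mathbf ER_T\le2(1+\gamma)\,\mathrm{OPT}_T+O(\sqrt{KT/\gamma}).$$
*For regular populations and $m=1$, there is an algorithm with $\mathbf E\Delta_P(\hat a)\le2\,\mathrm{OPT}+O(\sqrt{K/n})$.*

*(b) For all $K\ge2$, $m\ge1$ and $0\le\alpha<2-2/K$, there is $\kappa>0$ with the following property. For every $n$ and every algorithm, some regular population has $\mathbf E\Delta_P(\hat a)\ge\alpha\,\mathrm{OPT}+\kappa$. Likewise, if each user stays for $m$ consecutive rounds, some regular population forces $\mathbf ER_T\ge\alpha\,\mathbf E\,\mathrm{OPT}_T+\kappa T$.*

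The thresholds in (1) persist when comparisons are noiseless. We prove the following in Appendix B.

**Theorem 3.** *Let $K$ be sufficiently large and $n\ge K^3$. For deterministic users, $\Theta(\sqrt K+K/\log n)$ comparisons per user are necessary and sufficient to select an arm whose share of first places is, in expectation, within $1/20$ of the largest.*

Our solution to the selection problem is Algorithm 1. It calls Signed Filter (Algorithm 2) once per user.

> **Algorithm 1.** Select an arm.
> 1. Set $\Lambda=\min\{m,\frac16\log n\}$ and assign $\lfloor n/K\rfloor$ users to each arm.
> 2. For each arm $a$ and each user $u$ assigned to it, estimate $\Delta_u(a)$ as in Lemma 1.
> 3. Return the arm with the smallest average estimate.

**Terminology.** Fix a user $u$ and an arm $a$. To flip **coin** $b$, with probability $1/2$ duel $b$ against $a$ and report $+1$ if $b$ wins and $-1$ if it loses. Otherwise report a random sign. The coin has mean $x_b=\epsilon_u(b,a)$, so $\Delta_u(a)=\max_bx_b$.

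A **probe** is a randomized adaptive procedure that flips coins with means $x\in[-1/2,1/2]^K$ and returns a real number $Y$. Its **cost** is the maximum number of flips. Its **weight** is the least $w\ge0$ such that $\mathbf EY^2\le e^w$ for all $x$.

A **$(\tau,\eta)$-test** is a probe whose *mean* lies in $[0,1]$ for all $x$, is at most $0.1$ when $\max_bx_b\le\tau$, and is at least $0.9$ when $\max_bx_b\ge\tau+\eta$. A test is **ordinary** if $Y\in\{0,1\}$.

Signed Filter narrows an interval around $\max_bx_b$, using the tests constructed in Lemma 6. When a test is not ordinary, its output cannot serve as a branching probability. The algorithm then branches at random and records the test's output in a multiplier.

> **Algorithm 2.** Signed Filter, with parameters $0<\eta\le1/2$ and $0<\lambda\le\sqrt K/\eta$.
> 1. Let $I\ge0$ be the least integer with $\frac12(2/3)^I\le\eta$. Put $\ell_i=\frac12(2/3)^{I-i}$ and $\lambda_i=(2/3)^i\lambda$. Set $Z=0$ and $W=1$.
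> 2. For $i=I,I-1,\dots,1$:
>    - Run the $(Z+\ell_i/3,\ \ell_i/3)$-test of Lemma 6 with parameter $\lambda_i$, amplified to error $2^{-i}$. Call its output $Y$.
>    - If $\lambda_i<1$, set $B=Y$. Otherwise draw a fair bit $B$, and multiply $W$ by $2Y$ if $B=1$ and by $2(1-Y)$ if $B=0$.
>    - If $B=1$, increase $Z$ by $\ell_i/3$.
> 3. Return $WZ$.

**Analysis approach.** Theorem 1 rests on two lemmas, proved in Sections 7 and 9. The first trades bias for variance. The second shows that the trade cannot be improved.

**Lemma 1.** *Let $0<\Lambda\le m$. For any user $u$ and arm $a$, at most $m$ duels suffice to produce an estimate $Y$ with*
$$\mathbf EY^2\le e^\Lambda,\qquad|\mathbf EY-\Delta_u(a)|=O\big(\sqrt{K/(m\Lambda)}\big).$$

**Lemma 2.** *Let $K\ge4$, $n\ge3$, $k=\lfloor K/2\rfloor$, $c=10^{-5}$, and*
$$\eta=c\,\min\left\{1,\sqrt{\frac{k}{m\cdot\min\{m,\log n\}}}\right\}. \tag{3}$$
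*There are regular populations $P_0,P_1$ and disjoint sets of arms $\mathcal A_0,\mathcal A_1$ such that:*

1. *under $P_i$, every arm $a\notin\mathcal A_i$ has $\Delta_{P_i}(a)\ge\mathrm{OPT}+\eta/100$;*
2. *for every algorithm, the probabilities of $\hat a\in\mathcal A_0$ under $P_0$ and $P_1$ differ by at most $1/100$.*

*If $\log n\le m$, the users can be taken to be uniform limits of Bradley–Terry users.*

## 5. Probes and polynomials

Let $\|Q\|_1$ be the sum of the absolute values of the coefficients of a polynomial $Q$. Define its **size** as $s(Q)=\max\{\deg Q,\log\|Q\|_1\}$. Size is subadditive under products and does not increase under averaging.

**Lemma 3.** *Given probes with means $y_1,\dots,y_J$, each of cost at most $N$ and weight at most $w$, there is a probe with mean $Q(y_1,\dots,y_J)$, cost at most $s(Q)N$, and weight at most $s(Q)(w+2)$.*

**Proof.** Choose a monomial of $Q$ with probability proportional to the absolute value of its coefficient. Run an independent probe for each of its factors. Return the product of the outputs, multiplied by $\|Q\|_1$ and by the sign of the coefficient. The mean is $Q(y)$ and the second moment is at most $\|Q\|_1^2e^{w\deg Q}$. □

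The polynomial $\mathrm{Maj}_\ell(y)=\Pr(\mathrm{Bin}(\ell,y)>\ell/2)$ has size at most $2\ell$. By Hoeffding's inequality it is at most $e^{-0.32\ell}$ on $[0,0.1]$ and at least $1-e^{-0.32\ell}$ on $[0.9,1]$. To **amplify** a test to error $2^{-i}$, we apply Lemma 3 with $\mathrm{Maj}_{3i}$. For an ordinary test we instead take an actual majority vote, so that the result is ordinary.

The next lemma is a polynomial form of the bounded-error search of Høyer, Mosca and de Wolf [17]. We give a proof because we need to control the coefficients as well as the degree.

**Lemma 4.** *For each $J\ge1$ there is a polynomial $Q:[0,1]^J\to[0,1]$ of size $O(\sqrt J)$ such that $Q(y)\le0.1$ if $\max_vy_v\le0.1$, and $Q(y)\ge0.9$ if $\max_vy_v\ge0.9$.*

**Proof.** Let $r=\lceil\log_9J\rceil$ and $M_0=1$. For $0\le j\le r$ define
$$S_j=\frac1J\sum_{v=1}^J\prod_{i=0}^j\mathrm{Maj}_{20(i+1)}(y_v),\qquad A_j=M_jS_j,\qquad M_{j+1}=M_j(3-4A_j)^2.$$
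Set $Q=1-\prod_{j=0}^r(1-A_j)^{10}$.

We have $0\le S_{j+1}\le S_j\le1$, and hence $0\le A_{j+1}\le A_j(3-4A_j)^2$. The map $A\mapsto A(3-4A)^2$ sends $\sin^2\omega$ to $\sin^23\omega$. By induction every $A_j$ lies in $[0,1]$, and so does $Q$.

Suppose that all $y_v\le0.1$. Since $e^{6.4}>600$, we have $S_j\le600^{-(j+1)}$. Also $M_j\le9^j$. Therefore $Q\le10\sum_jA_j\le10/591$.

Suppose that some $y_v\ge0.9$. Then $S_r\ge0.99/J$. If $\sum_jA_j\le1/4$, then
$$M_r=9^r\prod_{j<r}(1-4A_j/3)^2\ge\tfrac49\,9^r,$$
which gives $A_r\ge0.44$, a contradiction. Hence $\sum_jA_j>1/4$ and $Q\ge1-e^{-2.5}>0.9$.

Finally, $s(S_j)=O((j+1)^2)$ and $s(M_{j+1})\le3s(M_j)+O((j+1)^2)$. It follows that $s(A_j)=O(3^j)$ and $s(Q)=O(3^r)=O(\sqrt J)$. □

## 6. Threshold tests

We first reduce the cost of testing a single coin.

**Lemma 5.** *Let $0<\eta\le1$ and $1\le\sigma\le1/\eta$. A single coin has a $(\tau,\eta)$-test of cost $O(1/(\sigma\eta^2))$ and weight $O(\sigma)$.*

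**Proof.** Consider the function that equals $0.05$ below $\tau$, equals $0.95$ above $\tau+\eta$, and is linear in between. By Jackson's theorem (Appendix A), it is approximated within $0.05$ on $[-1,1]$ by a polynomial $f$ of degree at most $D$, where $1/\eta\le D=O(1/\eta)$. Any unbiased estimator of $f(x)$ is a test.

Flip the coin $N=\lceil D^2/\sigma\rceil\ge D$ times, obtaining $X_1,\dots,X_N$. Return $Y=\tilde f(X_1,\dots,X_N)$, where $\tilde f$ is the unique symmetric multilinear polynomial with $\tilde f(z,\dots,z)=f(z)$. Write $f(x+z)=\sum_jf_jz^j$, and let $e_j$ be the $j$th elementary symmetric polynomial. By uniqueness,
$$Y=\sum_{j=0}^Df_j\binom Nj^{-1}e_j(X_1-x,\dots,X_N-x).$$
Distinct monomials in the centered variables are orthogonal and have second moment at most $1$. Thus $\mathbf EY=f(x)$ and $\mathbf EY^2\le\sum_jf_j^2/\binom Nj$.

By (A.1), $|f|\le e^{2D\rho}$ on the disc of radius $\rho\le1/4$ about $x$. Cauchy's estimate with $\rho=j/(4D)$ gives $|f_j|\le(4\sqrt e\,D/j)^j$ for $j\ge1$. Using $\binom Nj\ge(N/j)^j$ and $j^j\ge j!$, we obtain
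$$\mathbf EY^2\le1+\sum_{j\ge1}\left(\frac{16eD^2}{jN}\right)^j\le e^{16eD^2/N}\le e^{44\sigma}.\qquad\square$$

**Lemma 6.** *Let $0<\eta\le1$ and $0<\lambda\le\sqrt K/\eta$. There is a $(\tau,\eta)$-test for $K$ coins with cost $O(K/(\lambda\eta^2))$ and weight $O(\lambda)$. It is ordinary if $\lambda<1$.*

**Proof.** Any $k$ coins have an ordinary test of cost $O(k/\eta^2)$. Indeed, Median Elimination [11] uses $O(k/\eta^2)$ flips to find, with probability $0.95$, a coin whose mean is within $\eta/3$ of the largest. We flip that coin another $O(1/\eta^2)$ times and compare its empirical mean with $\tau+\eta/3$.

*Case 1: $\lambda<1$.* Apply this test to all $K$ coins.

*Case 2: $1\le\lambda\le\sqrt K$.* Split the coins into $J=\lceil\lambda^2\rceil\le K$ nonempty groups of size at most $2K/J$. Combine the ordinary tests of the groups using Lemmas 3 and 4. The cost is $O(\sqrt J\cdot K/(J\eta^2))$ and the weight is $O(\sqrt J)$.

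*Case 3: $\lambda>\sqrt K$.* Apply Lemma 5 to each coin with $\sigma=\lambda/\sqrt K$. Combine these tests using Lemmas 3 and 4 with $J=K$. The cost is $O(\sqrt K/(\sigma\eta^2))$ and the weight is $O(\sqrt K\sigma)$. □

## 7. Excess regret bound

**Proof of Lemma 1.** We first analyze Algorithm 2. Note that $2\eta/3<\ell_0\le\eta$ and $\ell_i=(3/2)^i\ell_0$. Since $\lambda_i\ell_i\le\lambda\eta\le\sqrt K$, Lemma 6 applies at every stage.

*Cost.* Stage $i$ costs $O(iK/(\lambda_i\ell_i^2))=O(i(2/3)^iK/(\lambda\eta^2))$. The total is $O(K/(\lambda\eta^2))$.

*Weight.* A stage with $\lambda_i<1$ leaves $W$ unchanged. Any other stage multiplies $W$ by a factor whose conditional second moment is $2\mathbf EY^2+2\mathbf E(1-Y)^2=e^{O(i\lambda_i)}$. Since $|Z|\le1$ and $\sum_ii\lambda_i=O(\lambda)$, the weight is $O(\lambda)$.

*Bias.* Consider an ideal process that, at each stage, sets $B=1$ with probability equal to the mean $y\in[0,1]$ of the amplified test. In the real process each test uses fresh flips and is chosen as a function of the earlier bits. So for any sequence of bits, the expectation of $W$ times the indicator of that sequence is the product of the corresponding factors $y$ or $1-y$. This is the probability of the sequence in the ideal process. Hence $\mathbf E[WZ]$ equals the ideal expectation of $Z$.

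Initially $\Delta_u(a)\in[Z,Z+\ell_I]$. Stage $i$ keeps either the upper or the lower two thirds of the current interval. If the interval contains $\Delta_u(a)$, the ideal process discards $\Delta_u(a)$ with probability at most $2^{-i}$. If this first happens at stage $i$, the final error is at most $\ell_i$. The bias is therefore at most
$$\ell_0+\sum_{i\ge1}2^{-i}\ell_i\le4\eta.$$

Let $C\ge1$ be such that the cost is at most $CK/(\lambda\eta^2)$ and the weight is at most $C\lambda$. Take $\lambda=\Lambda/C$ and $\eta=C\sqrt{K/(m\Lambda)}$. If $\eta>1/2$, return $0$. Otherwise $\lambda\eta=\sqrt{K\Lambda/m}\le\sqrt K$, so Algorithm 2 applies. It has cost at most $m$ and weight at most $\Lambda$. □

**Proof of the upper bound in Theorem 1.** If $K\ge m\Lambda$, any arm meets the bound. Otherwise $K<m^2\le n$, so each arm receives at least $n/(2K)$ users. Let $\xi_a$ be the deviation of arm $a$'s average estimate from its expectation. Then
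$$\mathbf E\max_a\xi_a^2\le\frac{2K^2e^\Lambda}{n}\le\frac K{m\Lambda}\cdot\frac{2m^2\Lambda^2e^\Lambda}{n}\le\frac K{m\Lambda}\cdot2\Lambda^2e^{-\Lambda}\le\frac{2K}{m\Lambda},$$
where we used $n/m^2\ge n^{1/3}\ge e^{2\Lambda}$. The excess regret is at most twice the bias in Lemma 1 plus $2\mathbf E\max_a|\xi_a|$, which is $O(\sqrt{K/(m\Lambda)})$. □

## 8. The factor of two

The upper bound follows the pattern of [15]: bound the margin of a duel linearly in terms of the objective, and then approach an equilibrium by self-play [2,10]. Under (2), the linear bound has universal coefficients.

**Lemma 7.** *For every regular user and all arms $a,b$, we have $\Delta_u(b)\le2\Delta_u(a)+\epsilon_u(a,b)$.*

**Proof.** If $a\succeq b$, the triangle inequality gives $\Delta_u(b)\le\Delta_u(a)+\epsilon_u(a,b)$. If $b\succ a$, transitivity gives both $\Delta_u(b)\le\Delta_u(a)$ and $\epsilon_u(b,a)\le\Delta_u(a)$. Add these two inequalities. □

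**Proof of Theorem 2(a).** Tsallis-INF [29] is a bandit algorithm whose expected regret against any fixed arm after $N$ steps is $O(\sqrt{KN})$, for every $N$ and for adaptively chosen rewards in $[0,1]$. Let $p_t$ be its distribution in round $t$, and draw $a_t\sim p_t$. With probability $\gamma$, draw $b_t\sim p_t$ independently and give the bandit algorithm the reward $\mathbf 1[a_t\text{ wins}]$. Otherwise set $b_t=a_t$ and do not update.

Let $S$ be the set of update rounds and let $a^*$ attain $\mathrm{OPT}_T$. By antisymmetry, the bandit algorithm's expected reward in an update round is $1/2$. Conditioning on $S$ and applying its guarantee gives
$$\gamma\,\mathbf E\sum_{t=1}^T\epsilon_{u_t}(a^*,a_t)=\mathbf E\sum_{t\in S}\epsilon_{u_t}(a^*,b_t)\le O\big(\mathbf E\sqrt{K|S|}\big)=O(\sqrt{\gamma KT}).$$
The first equality holds because $p_t$ is independent of the event $t\in S$. Lemma 7 now yields
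$$\mathbf E\sum_t\Delta_{u_t}(a_t)\le2\,\mathrm{OPT}_T+O(\sqrt{KT/\gamma}).$$
The expected weak regret is at most the left side, and the expected strong regret is at most $1+\gamma$ times it.

For a population, take $\gamma=1$ and $T=n$, and return $a_t$ for a uniformly random $t$. The claim follows because $a_t$ is independent of $u_t$ and $\mathbf E\,\mathrm{OPT}_n\le n\,\mathrm{OPT}$. □

**Proof of Theorem 2(b).** Let $M(u)$ be the vector of all monomials of degrees $1,\dots,m$ in the above-diagonal entries of $\epsilon_u$. The probability of any transcript is a polynomial of degree at most $m$ in each user's entries. Its law therefore depends on the population only through $\mathbf EM(u)$.

The regular users contain an open set, since the matrix $\epsilon(a,b)=(1+(b-a)/K)/4$ for $a<b$ satisfies all the constraints strictly. No nonzero polynomial vanishes on an open set, so the vectors $M(u)$ of regular users lie in no affine hyperplane. Their convex hull thus contains an $\ell_\infty$-ball, with some center $v$ and radius $\varrho>0$.

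Fix a small $s>0$ and an arm $j$. Define a population $U_j$ as follows. Order the other arms uniformly at random, place $j$ first or last with equal probability, and set $\epsilon(a,b)=s$ whenever $a\succ b$. These users are regular. Reversing the order preserves the distribution, so the moments of degree one vanish. Hence $\|\mathbf E_{U_j}M\|_\infty\le s^2$.

Put $w=s^2/\varrho<1$. Choose a regular population $V_j$ with moment vector $v-\frac{1-w}w\mathbf E_{U_j}M$, which lies in the ball. The population $(1-w)U_j+wV_j$ has moment vector $wv$ for every $j$.

Now choose $j$ uniformly. The output $\hat a$ is independent of $j$, and the average of the $U_j$ has a uniformly random ordering. Therefore
$$\mathbf E\Delta_P(\hat a)\ge(1-w)\,s\,(1-1/K),\qquad\mathrm{OPT}\le\Delta_P(j)\le(s+w)/2.$$
As $s\to0$, the ratio of these bounds tends to $2-2/K$. Fixing a small enough $s$ proves the first claim.

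In the online version, the transcript of earlier users is independent of $j$. With probability $1-w$, the current user therefore has margins $\pm s$ and a uniform ordering independent of that transcript. Her answers are within total variation $ms$ of fair coin flips, so $a_t$ is her favorite with probability at most $1/K+ms$. Each round costs at least $(1-w)s(1-1/K-ms)$ in expectation, and the same limit applies. □

## 9. Lower bounds

We begin with an informal account. Suppose that half the users like one cluster of arms and half like another. Within her preferred cluster, a user may also have an idiosyncratic favorite, better than the rest by about $\eta$. Such a favorite raises her regret for all the other arms in that cluster. To choose a cluster, the algorithm must determine which group has more of these favorites.

Let each arm be raised by $\eta$ independently with probability $\theta$. A useful statistic must stay bounded for all $\theta\in[0,1]$ but react when $\theta$ is about $1/K$. We rule this out by bounding its growth for *complex* $\theta$.

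### 9.1. The instances

Let $\mathcal A_0,\mathcal A_1$ be disjoint sets of $k=\lfloor K/2\rfloor$ arms. Let $\varphi$ be either the **linear link** $\varphi(x)=x/8$ or the **logistic link** $\varphi(x)=\frac12\tanh(x/4)$. Both are odd, increasing, $\frac18$-Lipschitz on $\mathbb R$, and concave on $[0,\infty)$. Both satisfy
$$\varphi(x)\ge x/9\quad(0\le x\le1),\qquad|\varphi(z)|\le|z|/4\quad(z\in\mathbb C,\ |z|\le2), \tag{4}$$
where the second bound uses $|\tanh z|\le\tan|z|$.

For $t\in[-1,1]^k$, define the user $(\mathcal A_i,t)$ as follows. For $a,b\in\mathcal A_i$, set $\epsilon(a,b)=\varphi(t_a-t_b)$. Every arm in $\mathcal A_i$ beats every other arm with certainty, and the other arms are tied.

This user is regular. Within $\mathcal A_i$, (2) follows from monotonicity and subadditivity of $\varphi$ on $[0,\infty)$. In a triple that crosses the boundary of $\mathcal A_i$, the outer margin and one inner margin equal $1/2$. With the logistic link, the user is the limit as $\delta\to0$ of Bradley–Terry users with $\mu_a=e^{t_a/2}$ on $\mathcal A_i$ and $\mu_a=\delta$ elsewhere.

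Her regret is $1/2$ outside $\mathcal A_i$, and its average over $\mathcal A_i$ is
$$g(t)=\frac1k\sum_{a=1}^k\varphi\Big(\max_bt_b-t_a\Big).$$

Let $\mathcal F$ be the set of functions $F(t)=\mathbf EY$, where $Y\in[-1,1]$ is the output of a randomized adaptive procedure that shows at most $m$ duels to $(\mathcal A_i,t)$. This set does not depend on $i$. It is convex and closed under negation and under permutations of the coordinates.

### 9.2. Three growth bounds

**Lemma 8.** *Each $F\in\mathcal F$ extends analytically to the closed unit polydisc, and $|F(z)|\le e^{mr^2/2}$ whenever $\|z\|_\infty\le r\le1$. For the linear link, $F$ is a polynomial of degree at most $m$.*

**Proof.** By convexity it suffices to treat a deterministic decision tree. Then $F$ is a sum over leaves of the output times the product of the edge probabilities. At each node, the two edge probabilities are either constants or $1/2\pm w$ with $w=\varphi(z_a-z_b)$. By (4), $|w|\le r/2$, so
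$$|1/2+w|+|1/2-w|\le\sqrt{1+4|w|^2}\le e^{r^2/2}.$$
Induction on the depth completes the proof. □

Put $d=k-1$. For a function $G$ of $d$ variables, define the polynomial
$$q_G(\theta)=\sum_{b\in\{0,1\}^d}\theta^{|b|}(1-\theta)^{d-|b|}G(\eta b). \tag{5}$$
For $\theta\in[0,1]$ it is an average of values of $G$. The next lemma shows that for complex $\theta$ it is still an average, now of values at complex points.

**Lemma 9.** *Let $\rho\ge3\eta$ and let $G$ be analytic on the closed polydisc of radius $\rho$. For complex $|\theta|\le\rho/(3\eta)$, we have $|q_G(\theta)|\le\sup_{\|z\|_\infty\le\rho}|G(z)|$.*

**Proof.** Let $\kappa=\eta/\rho\le1/3$ and
$$p(\omega)=1+2\,\mathrm{Re}\Big(\theta\sum_{l\ge1}\kappa^le^{-il\omega}\Big).$$
Since $2|\theta|\kappa/(1-\kappa)\le1$, this is a probability density with respect to $d\omega/2\pi$. For $f(z)=\sum_lf_lz^l$ analytic on $|z|\le\rho$,
$$\int_0^{2\pi}f(\rho e^{i\omega})\,p(\omega)\frac{d\omega}{2\pi}=f_0+\theta\sum_{l\ge1}f_l\eta^l=(1-\theta)f(0)+\theta f(\eta).$$
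Apply this identity in each coordinate. □

When $m\eta^2$ is large, an adaptive procedure can locate unusual arms and concentrate on them. The next bound covers that case.

**Lemma 10.** *Let $F\in\mathcal F$, let $t_1\in\{0,\eta\}$, and put $H=F(t_1,\cdot)$. For complex $|\theta|\le1$, we have $|q_H(\theta)|\le\exp(2|\theta|m\eta^2)$.*

**Proof.** Let $\beta=4\varphi(\eta)\le\eta/2$. For $t=\eta b$ with $b$ binary, give arm $j$ a $\pm1$ coin of mean $\beta b_j$. To simulate a duel between $i$ and $j$ in the cluster, choose one of the two uniformly, flip its coin, and declare it the winner exactly when the coin shows $+1$. Then $i$ wins with probability $1/2+\varphi(\eta)(b_i-b_j)$, as required. The first coordinate is known, so its coin is internal randomness. Thus $H(\eta b)$ is the mean of an output $Y\in[-1,1]$ computed from at most $m$ flips of the other $d$ coins.

Let $\mathbf E_0$ denote expectation when those coins are fair. Let $L_j$ be the product of $1+\beta X$ over the observed flips $X$ of coin $j$. A change of measure gives $H(\eta b)=\mathbf E_0[Y\prod_{j:b_j=1}L_j]$, and so
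$$|q_H(\theta)|\le\mathbf E_0\prod_j|1+\theta(L_j-1)|.$$

Define
$$h(L)=L-1-\log L,\qquad\Phi(L)=1+(L-1)\,\mathrm{Re}\,\theta+8|\theta|h(L).$$
Write $y=|L-1|$. Integrating $h'(L)=(L-1)/L$ shows that $4h(L)\ge\min\{y,y^2\}$. Also, $|1+w|\le1+\mathrm{Re}\,w+2\min\{|w|,|w|^2\}$ for every complex $w$. Consequently
$$\Phi(L)\ge|1+\theta(L-1)|,\qquad\Phi(L)\ge1-|\theta|\big(y-2\min\{y,y^2\}\big)\ge\tfrac78.$$

A flip of coin $j$ preserves the conditional mean of $L_j$. It therefore increases the conditional mean of $\Phi(L_j)$ by
$$-4|\theta|\log(1-\beta^2)\le\tfrac43|\theta|\eta^2\le2|\theta|\eta^2\,\Phi(L_j).$$
The product $\prod_j\Phi(L_j)$ starts at $1$. Whichever coin is chosen, each flip multiplies its conditional expectation by at most $1+2|\theta|\eta^2$. The bound follows after $m$ flips. □

### 9.3. No statistic approximates the regret

**Lemma 11.** *Let $\eta$ be as in (3). Suppose that the link is linear, or that $\log n\le m$. Then for every $F\in\mathcal F$ and $\gamma\in\mathbb R$,*
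$$\sup_{t\in[-1,1]^k}|\eta nF(t)+\gamma-g(t)|>\eta/100.$$

**Proof.** Suppose otherwise, and put $\lambda=\log n\ge1$. For $t\in[-1,1]^d$ define
$$G(t)=n\big(F(\eta,t)-F(0,t)\big),\qquad q=q_G.$$
Then $G(t)$ is within $1/50$ of $(g(\eta,t)-g(0,t))/\eta$. Raising one coordinate by $\eta$ changes each $\max_bt_b-t_a$ by at most $\eta$. Hence $|G|\le1/8+1/50\le1$ on the real cube, and $|q|\le1$ on $[0,1]$.

Let $\mathbf e_j$ be the $j$th unit vector. The difference $g(\eta,t)-g(0,t)$ equals $(k-1)\varphi(\eta)/k$ at $t=0$, and equals $-\varphi(\eta)/k$ at $t=\eta\mathbf e_j$. By (4),
$$-q'(0)=\sum_{j=1}^d\big(G(0)-G(\eta\mathbf e_j)\big)\ge d\Big(\frac19-\frac1{25}\Big)\ge\frac k{30}. \tag{6}$$
We contradict (6) in three cases. Put $D=\sqrt{m\min\{m,\lambda\}}$, so that $D\eta\le c\sqrt k$. When $\lambda\le m$, also put $r=\sqrt{\lambda/m}\le1$.

*Case 1: $\lambda\le m$ and $\eta\ge r/6$.* Let $R=\lambda/(36m\eta^2)\le1$. By Lemma 10, $|q(\theta)|\le2e^{\lambda+\lambda/18}\le e^{2\lambda}$ for $|\theta|\le R$. Lemma 13(b) in Appendix A gives
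$$|q'(0)|\le4e^2\lambda^2/R=144e^2D^2\eta^2\le144e^2c^2k<k/30.$$

*Case 2: $\lambda\le m$ and $\eta<r/6$.* By Lemma 8, $|G|\le2e^{3\lambda/2}\le e^{3\lambda}$ on the polydisc of radius $r$. Let $\rho=\max\{3\eta,1/(2D)\}$. Since $1/D=r/\lambda$, we have $\rho\le r/2$.

Given $z=x+iy$ with $\|z\|_\infty\le\rho$, consider $f(\zeta)=G(x+\zeta ry/(2\rho))$. This function is bounded by $e^{3\lambda}$ on the unit disc and by $1$ on $[-1,1]$. Lemma 13(a) at $\zeta=2i\rho/r$ yields
$$|G(z)|\le e^{12D\rho}\qquad\text{for }\|z\|_\infty\le\rho. \tag{7}$$
By Lemma 9, $|q(\theta)|\le e^{12D\rho}$ for $|\theta|\le\rho/(3\eta)$.

If $\rho=3\eta$, then $36D\eta\ge1$, and Lemma 13(b) with $R=1$ gives $|q'(0)|\le36^2e^2c^2k$. If $\rho=1/(2D)$, Cauchy's estimate gives $|q'(0)|\le6e^6D\eta\le6e^6c\sqrt k$. Both bounds are less than $k/30$.

*Case 3: $\lambda>m$ and the link is linear.* Now $D=m$, and $G$ is a polynomial of degree at most $m$. Again let $\rho=\max\{3\eta,1/(2D)\}$, which is at most $1/2$. For $\|x+iy\|_\infty\le\rho$, the polynomial $\zeta\mapsto G(x+\zeta y/(2\rho))$ is bounded by $1$ on $[-1,1]$. By (A.2) at $\zeta=2i\rho$, we have $|G(x+iy)|\le e^{2m\rho}$. So (7) holds, and the argument ends as in Case 2. □

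### 9.4. From approximation to indistinguishable populations

The following duality is standard.

**Lemma 12.** *Let $\mathcal F$ be a nonempty convex set of continuous functions on a compact metric space, closed under negation. Let $g$ be continuous and $W,\xi>0$. Suppose that $\|WF+\gamma-g\|_\infty>\xi$ for all $F\in\mathcal F$ and $\gamma\in\mathbb R$. Then there are probability measures $\nu_0,\nu_1$ with*
$$\mathbf E_{\nu_1}g-\mathbf E_{\nu_0}g=2\xi,\qquad\sup_{F\in\mathcal F}|\mathbf E_{\nu_1}F-\mathbf E_{\nu_0}F|\le2\xi/W.$$

**Proof.** Separate $W\mathcal F+\mathbb R$ from the open ball of radius $\xi$ about $g$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ of norm $1$ with $\int g\,d\mu\ge\xi+\int(WF+\gamma)\,d\mu$ for all $F$ and $\gamma$. Since $\gamma$ is arbitrary, $\mu$ has total mass zero. Thus $\mu=(\nu-\nu_0)/2$ for probability measures $\nu,\nu_0$. Put $\alpha=\mathbf E_\nu g-\mathbf E_{\nu_0}g$. Then
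$$\alpha\ge2\xi+W\sup_F|\mathbf E_\nu F-\mathbf E_{\nu_0}F|.$$
Take $\nu_1=\nu_0+(2\xi/\alpha)(\nu-\nu_0)$. □

**Proof of Lemma 2.** Use the logistic link if $\log n\le m$ and the linear link otherwise. Lemmas 11 and 12 give measures $\nu_0,\nu_1$ on $[-1,1]^k$ with
$$\mathbf E_{\nu_1}g-\mathbf E_{\nu_0}g=\frac\eta{50},\qquad\sup_{F\in\mathcal F}|\mathbf E_{\nu_1}F-\mathbf E_{\nu_0}F|\le\frac1{50n}. \tag{8}$$
Averaging over permutations of the coordinates preserves (8), so we may take both measures to be exchangeable.

Let $P_i$ be the equal mixture of $(\mathcal A_i,t)$ with $t\sim\nu_0$ and $(\mathcal A_{1-i},t)$ with $t\sim\nu_1$. Under $P_i$, each arm in $\mathcal A_i$ has regret $1/4+\mathbf E_{\nu_0}g/2$. Each arm in $\mathcal A_{1-i}$ has regret $1/4+\mathbf E_{\nu_1}g/2$. The leftover arm, if there is one, has regret $1/2$. This proves the first claim.

For the second claim, let $Y=1$ if $\hat a\in\mathcal A_0$ and $Y=-1$ otherwise. Change the users' distributions from $P_0$ to $P_1$ one at a time. In each step, regard the other $n-1$ users as internal randomness. The algorithm is then a procedure that shows at most $m$ duels to the remaining user. Conditioning on her cluster and applying (8) shows that $\mathbf EY$ changes by at most $1/(50n)$. Over all $n$ steps, $\Pr(\hat a\in\mathcal A_0)$ changes by at most $1/100$. □

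**Proof of the lower bound in Theorem 1.** By Lemma 2,
$$\Pr_{P_0}(\hat a\notin\mathcal A_0)+\Pr_{P_1}(\hat a\in\mathcal A_0)\ge0.99.$$
Under one of the two populations, the excess regret is therefore at least $0.49\,\eta/100$. The statement for Bradley–Terry users follows from the perturbation remark in Section 3.1. □

## 10. Discussion of related work

The natural way to use a single-user algorithm such as Interleaved Filter [28] is to search for each user's favorite and then duel it against the candidate arm. With the optimal selection algorithm of [12], this gives bias of order $\sqrt{K/m}$. Theorem 1 shows that the best possible improvement is a factor of order $\sqrt{\min\{m,\log n\}}$.

The limiting cost $\sqrt K/\eta$ is also, up to logarithms, the cost of quantum best-arm identification [26]. The two settings have a common structure. Quantum algorithms yield bounded low-degree polynomials [4], and an unlimited population reveals the expectation of every degree-$m$ polynomial in the preference matrix. Lemma 4 comes from this source [17,8]. A finite population also requires control of the variance. Lemma 5 plays the role of the Bernstein coefficient bounds in [25], but bounds a second moment and has no polynomial prefactor. This matters because about $\sqrt K$ such estimates are multiplied together.

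On the lower-bound side, the Boolean counterpart of Case 3 in Lemma 11 is the composition theorem for OR of Ben-David, Bouland, Garg and Kothari [5], whose proof uses quantum group testing. Our argument is analytic, and the positive kernel in Lemma 9 is in the spirit of Bohr's inequality [7]. Tradeoffs between degree and weight for OR on noiseless bits are known [6,18], and Appendix B uses a version of them. Theorem 1 needs the joint dependence on arms, accuracy and users for adaptive noisy queries, which Cases 1 and 2 supply.

Finally, the logarithmic repetition budget of [3] is consistent with our lower bound. With a known link and bounded utilities, a utility difference is an analytic function of one winning probability. The regret of [28] instead involves a maximum over all arms.

## 11. Conclusion

We have determined the minimax excess regret of selecting an arm from duels with users who disagree. Relative feedback matches absolute feedback for a single user, but it is much weaker for a population. The conditions of [28] nevertheless limit the loss to a factor of two.

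Several questions remain open. We have not determined the exact rate for $n<m^3$, or the rate for Bradley–Terry populations when $\log n>m$. Theorem 1 concerns one deployed arm, and the optimal additive regret of an online algorithm that may personalize within each session is not settled here.

## Appendix A. Analytic facts

We use three classical results [9].

- *Jackson's theorem.* An $L$-Lipschitz function on $[-1,1]$ is within $O(L/D)$ of a polynomial of degree at most $D$.
- *Markov's inequality.* A polynomial of degree $D$ bounded by $1$ on $[0,1]$ has derivative at most $2D^2$ in absolute value there.
- *Bernstein's growth inequality.* If $f$ has degree at most $D$ and $|f|\le1$ on $[-1,1]$, then $|f(\cos\omega)|\le e^{D|\mathrm{Im}\,\omega|}$ for complex $\omega$.

The derivative of $\arccos$ has modulus less than $2$ on $|z|\le3/4$, and $|\mathrm{Im}\arccos(iy)|=\operatorname{arsinh}|y|$. For such $f$ it follows that
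$$|f(z)|\le e^{2D\rho}\qquad\text{if }|z-x|\le\rho\le\tfrac14\text{ for some }x\in[-\tfrac12,\tfrac12], \tag{A.1}$$
$$|f(iy)|\le e^{D|y|}\qquad\text{for real }y. \tag{A.2}$$

Part (a) of the next lemma is a case of the classical two-constants theorem.

**Lemma 13.** *Let $A\ge1$.*

*(a) If $f$ is analytic on the closed unit disc, bounded there by $e^A$, and bounded by $1$ on $[-1,1]$, then $|f(\zeta)|\le e^{2A|\zeta|}$ on the disc.*

*(b) If $q$ is analytic on $|\theta|\le R$, bounded there by $e^A$, and bounded by $1$ on $[0,R]$, then $|q'(0)|\le e^2A^2/R$.*

**Proof.** On each of the upper and lower half-discs, the function $\frac2\pi\left|\arg\frac{1+\zeta}{1-\zeta}\right|$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc. By the maximum principle, $A$ times this function dominates $\log|f|$. Since $|\arg(1\pm\zeta)|\le\arcsin|\zeta|\le\frac\pi2|\zeta|$, part (a) follows.

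For (b), apply (a) to $f(\zeta)=q(R\zeta^2)$. Then $|f|\le e^2$ on $|\zeta|=1/A$. Cauchy's estimate bounds the coefficient of $\zeta^2$, which is $Rq'(0)$, by $e^2A^2$. □

## Appendix B. Deterministic users

**Proof of Theorem 3.** For deterministic users, the share of first places of arm $a$ is $1-2\Delta_P(a)$. Take $m=\lceil C(\sqrt K+K/\log n)\rceil$ for a large constant $C$. For large $K$ we have $m\le K$, so $n\ge m^3$ and Theorem 1 gives sufficiency.

For necessity, put $d=\lfloor K/2\rfloor-1$ and $\lambda=\log n$, and suppose that $m\min\{m,\lambda\}<d/800$. Let each of two clusters consist of a leader and $d$ other arms. A user is specified by a cluster and a string $b\in\{0,1\}^d$. She ranks the arms of her cluster with $b_j=1$ first, in uniformly random order. Her leader comes next, followed by all remaining arms in a fixed order.

Treat her random order as internal randomness of the procedure that questions her. Each comparison is then determined by at most two bits of $b$. Define $\mathcal F$ as before, now on $\{0,1\}^d$.

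Suppose that $nF+\gamma$ is within $1/4$ of $\mathrm{OR}(b)$ for all $b$. Put $G=nF+\gamma-1/2$, and define $q=q_G$ by (5) with $\eta=1$. Then $|q|\le1$ on $[0,1]$ and $q'(0)\ge d/2$. Since $F$ is an average of decision trees of depth at most $2m$, the degree of $q$ is at most $2m$. Using $|\gamma-1/2|\le2n$, we also have
$$|q(\theta)|\le n\big(|\theta|+|1-\theta|\big)^{2m}+2n\le3e^{\lambda+4m|\theta|}.$$
If $\lambda\le m$, Lemma 13(b) with $R=\lambda/m$ and $A=7\lambda$ gives $q'(0)\le49e^2m\lambda$. If $\lambda>m$, Markov's inequality gives $q'(0)\le8m^2$. Both contradict $q'(0)\ge d/2$.

Lemma 12 and symmetrization now give exchangeable $\nu_0,\nu_1$ with $\nu_0(b=0)-\nu_1(b=0)=1/2$, under which the means of each $F\in\mathcal F$ differ by at most $1/(2n)$. Form $P_0,P_1$ as in Section 9.4. Under $P_i$, the share of leader $i$ exceeds that of the other leader by $1/4$. Every other arm has share at most $1/(2d)\le1/20$. So any output other than leader $i$ loses at least $1/5$ in share.

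Changing users one at a time shows that the probability of returning leader $0$ differs by at most $1/4$ between the two populations. Under one of them the algorithm errs with probability at least $3/8$, and its expected loss is at least $3/40>1/20$. Hence $m\min\{m,\log n\}\ge d/800$ is necessary, which gives $m=\Omega(\sqrt K+K/\log n)$. □
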